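\documentclass[10pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Teo}{Theorem}[section]
\newtheorem{Lem}[Teo]{Lemma}
\newtheorem{Prop}[Teo]{Proposition}
\newtheorem{Cor}[Teo]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Teo]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The asymptotic cost of a leverage cap for power utility investors\\ with time-varying stochastic endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\medskip
{\small We study a power utility investor who trades in a Black--Scholes market over a finite horizon. Her endowment is a geometric Brownian motion with twice continuously differentiable time-dependent coefficients, imperfectly correlated with the stock. Belak, Chen, Mereu and Stelzer solved this problem when the fraction of wealth in the stock lies in a compact interval. We determine how far their value can be improved by dropping this restriction while keeping wealth nonnegative. A cap $L$ on the fraction costs $(\kappa\Gamma+o(1))/(\sigma L)^2$ in expected utility as $L\to\infty$. Here $\sigma$ is the stock volatility, $\kappa\approx0.5914$ is a universal constant, and $\Gamma$ is given by a formula in terms of the uncapped problem. At every wealth level $\Gamma$ is strictly positive, unless the correlation takes its critical value at all remaining dates. At each noncritical date, the optimal strategy, rescaled near zero wealth, converges to an explicit profile which up to its sign depends on no parameter of the model.}
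\medskip
\hrule
\bigskip

A member of a defined contribution pension plan whose account is small compared with her future contributions may wish to hold a stock position many times larger than the account. Usually she is not allowed to. Belak, Chen, Mereu and Stelzer \cite{BCMS} model this situation with an endowment that cannot be fully hedged and a stock fraction confined to a compact interval. For power utility they show that the value function is a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation, and they construct the optimal strategy. Their arguments rely on the compactness of the interval, and they remark that they expect the problem with real-valued strategies to be tractable too.

In the present paper we ask how far apart the two problems are. Without an endowment the restriction costs nothing once the interval contains the Merton fraction $\pi_M$. With an endowment we obtain a sharp lower bound. Let $\V^L$ be the value under the cap $|\pi-\pi_M|\le L$, and let $\V^\infty$ be the value when wealth only has to stay nonnegative. For endowment coefficients of class $C^2$ we prove that
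\[
 \V^\infty-\V^L=\frac{\kappa\,\Gamma+o(1)}{(\sigma L)^2}\qquad\text{as }L\to\infty .
\]
The constant $\kappa\approx 0.5914$ is the same for every risk aversion, market and endowment. The factor $\Gamma$ vanishes if the correlation equals the critical value of \cite[Proposition 5.1]{BCMS} at all remaining dates, and it is strictly positive in every other case. In those cases the leverage needed to come within $\varepsilon$ of the uncapped value is of exact order $\varepsilon^{-1/2}$. The time-varying volatility of the endowment may cross its critical level any number of times.

The loss arises in a thin layer where the ratio of wealth to endowment is of order $(\sigma L)^{-2}$. We find the limiting optimal strategy in this layer at every noncritical date. In the limit, the cap binds up to the ratio $w_*/(\sigma L)^2$, where $w_*\approx3.2784$. Above this ratio the position follows a square root shifted by $\kappa/(\sigma L)^2$.

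Investment with an income stream and nonnegative wealth has been studied extensively. Spanned income is treated by duality in \cite{HePages,EJ}, unspanned income on an infinite horizon in \cite{DFSZ,Koo}, and general incomplete markets in \cite{MS}. In the dual approach the wealth constraint is priced by a monotone process that moves only when wealth is zero. Our $\Gamma$ is the limit of averages of the same kind. Bounds on the position are analyzed in \cite{CK,GV,Zar,TZ} and, together with labor income, in \cite{RTY}. These works solve the problem for a given bound. We are not aware of an earlier result giving the order of the loss as a proportional bound is relaxed in the presence of income, or its constant.

Two mechanisms found elsewhere are closest to ours. In the minimization of ruin probabilities, Hipp and Plum \cite{HippPlum} found that the optimal position behaves like the square root of a small surplus, so that a proportional bound is active near zero; see also \cite{AM}. In the hedging of barrier options, Schmock, Shreve and Wystup \cite{SSW} relate a leverage constraint to a shift of the barrier. Our last step averages over the layer with a corrector and an occupation measure. These tools are familiar from small transaction costs \cite{ST,CRT}.

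The main difficulty is that the HJB equation becomes singular at zero wealth as the cap is removed. We therefore do not expand around $\V^\infty$, and work with the capped problems directly. After a change of num\'eraire and Brownian scaling, moving the initial date amounts to changing the income stream and the cap. The value is concave in the income stream, and it is semiconvex under multiplicative changes of the stream, uniformly in the cap. Together these two facts show that the time derivative of the value is almost constant across the layer. The HJB equation then reduces to an ordinary differential equation.

The paper proceeds as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:statement} states the results and derives a priori estimates. Section \ref{sec:hjb} analyzes the HJB equation near zero wealth. Section \ref{sec:cost} passes to the limit and computes the loss, and Section \ref{sec:conclusion} concludes.

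\section{The model}\label{sec:model}

Let $W^1,W^2$ be independent Brownian motions on a filtered probability space with measure $\PP$ satisfying the usual conditions. There is a savings account with interest rate $r$, and a stock driven by $W^1$ with volatility $\sigma>0$ and Sharpe ratio $\theta\in\mathbb R$. If the amount $\vartheta$ is held in the stock, the endowment $c$ and the wealth $A$ evolve on $[t,T]$ according to
\begin{align*}
 \ud c_s&=\mu_C(s)c_s\ud s+\sigma_C(s)c_s\bigl(\rho\ud W^1_s+\sqrt{1-\rho^2}\ud W^2_s\bigr),& c_t&=y>0,\\
 \ud A_s&=(rA_s+\sigma\theta\vartheta_s+c_s)\ud s+\sigma\vartheta_s\ud W^1_s,& A_t&=x>0.
\end{align*}
\emph{Throughout the paper we assume that $\rho\in(-1,1)$, that $\mu_C,\sigma_C\in C^2([0,T])$ with $\sigma_C>0$, and that the utility function is $U(x)=x^\gamma/\gamma$ with $\gamma<1$, $\gamma\neq0$.} We put $U(0):=U(0+)$. The coefficients are extended to $[-2T,T]$ with the same properties, so that $t=0$ is an interior date.

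Write $R:=1-\gamma$ and $\pi_M:=\theta/(R\sigma)$, and define functions of time by
\[
 \eta:=\theta-R\rho\sigma_C,\qquad \delta:=\eta/R,\qquad \nu:=\sqrt{1-\rho^2}\,\sigma_C,\qquad m:=\mu_C-r-\rho\theta\sigma_C .
\]
We call a date $t$ \emph{critical} if $\eta(t)=0$. This means that $\rho$ equals $\theta/(R\sigma_C(t))$, the critical correlation of \cite{BCMS}.

For $L>0$, the \emph{capped value} $\V^L(t,x,y)$ is the supremum of $\E^\PP[U(A_T)]$ over $\vartheta=\pi A$ with $\pi$ progressively measurable and $|\pi-\pi_M|\le L$. The \emph{uncapped value} $\V^\infty(t,x,y)$ is the supremum over all progressively measurable $\vartheta$ with $\int_t^T\vartheta_s^2\ud s<\infty$ and $A\ge0$ almost surely.

We use the following results from \cite[Propositions 2.3, 2.5 and 4.1, Lemma 2.6, Corollary 3.6, Theorems 3.7 and 4.2]{BCMS}.

\begin{Teo}[Belak, Chen, Mereu and Stelzer]\label{thm:known}
Let $L<\infty$. The function $\V=\V^L$ is continuous and does not depend on the filtered probability space. In $(x,y)$ it is increasing, concave and homogeneous of degree $\gamma$. For $t<T$ it is of class $C^{1,2}$ and solves
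\[
 \V_t+y\V_x+\mu_Cy\V_y+\tfrac12\sigma_C^2y^2\V_{yy}
 +\max_{|\pi-\pi_M|\le L}\bigl\{(r+\sigma\theta\pi)x\V_x+\tfrac12\sigma^2\pi^2x^2\V_{xx}+\rho\sigma\sigma_C\pi xy\V_{xy}\bigr\}=0 .
\]
An optimal strategy exists. It equals, almost everywhere, the maximizer $\hat\pi^L$ in this equation evaluated at $(s,A_s,c_s)$.
\end{Teo}

We also use the interior Schauder estimates \cite{Lieberman} and the interior Evans--Krylov theorem \cite{Krylov,Wang}. The latter concerns uniformly parabolic Bellman equations whose coefficients are bounded and Lipschitz, uniformly in the control. It states that a $C^{1,2}$ solution is locally of class $C^{1+\iota/2,2+\iota}$ for some $\iota>0$, with norm controlled by its supremum norm and the structural constants.

\section{The cost of the cap: statement and first properties}\label{sec:statement}

\subsection{The universal profile and the main results}

For $w\ge0$ let
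\[
 \Psi_0(w):=\int_0^\infty\frac{2w\,e^{-q}}{2+wq}\ud q .
\]
The ratio $\Psi_0(w)/w$ decreases strictly from $1$ to $0$. We define $w_*>0$ and $\kappa$ by
\begin{equation}\label{eq:kappa}
 \Psi_0(w_*)=\frac{w_*}2,\qquad \kappa:=w_*-\frac{w_*^2}{4}.
\end{equation}
Numerically, $w_*\approx3.2784$ and $\kappa\approx0.5914$. Set $\Psi:=\Psi_0$ on $[0,w_*]$ and $\Psi(w):=\sqrt{w-\kappa}$ for $w\ge w_*$, and put
\[
 a_*(w):=\min\{w,2\Psi(w)\},\qquad b_*(w):=\Bigl(\frac{2\Psi(w)}w-1\Bigr)^+,\qquad H(w,q):=\max_{0\le a\le w}\bigl\{a-\tfrac12a^2q\bigr\}.
\]

\begin{Lem}[Profile and corrector]\label{lem:profile}
We have $2<w_*<4$, and hence $\kappa>0$. The function $\Psi$ belongs to $C^1([0,\infty))$ and solves $H(w,\Psi')=\Psi$. The difference $2\Psi(w)-w$ is positive on $(0,w_*)$ and negative on $(w_*,\infty)$. Moreover,
\[
 \varphi_*(w):=2(w-\kappa)\Psi'(w)-\Psi(w)
\]
belongs to $C^1([0,\infty))$, vanishes on $[w_*,\infty)$, and satisfies
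\begin{equation}\label{eq:corrector}
 \varphi_*+\tfrac12a_*^2\varphi_*'=(w-2\kappa)\,b_* .
\end{equation}
\end{Lem}

\begin{proof}
The function $\Psi_0$ is smooth on $[0,\infty)$, with $\Psi_0'(w)=\int_0^\infty4e^{-q}(2+wq)^{-2}\ud q$. Integration by parts gives
\begin{equation}\label{eq:psi0}
 \Psi_0+\tfrac12w^2\Psi_0'=w .
\end{equation}
By Jensen's inequality $\Psi_0(2)>1$, so $w_*>2$. By the Cauchy--Schwarz inequality $\Psi_0^2<w^2\Psi_0'$ for $w>0$. At $w_*$, equation \eqref{eq:psi0} therefore gives $w_*/2+w_*^2/8<w_*$, that is, $w_*<4$.

Both branches of $\Psi$ have value $w_*/2$ and slope $1/w_*$ at $w_*$. On $(0,w_*)$ we have $2\Psi>w$, so $w\Psi'<1$ by \eqref{eq:psi0}. The maximum in $H(w,\Psi')$ is then attained at $a=w$ and equals $\Psi$. The function $w^2/4-w+\kappa$ vanishes at $w_*$ and increases on $[2,\infty)$. On $(w_*,\infty)$ we thus have $1/\Psi'=2\Psi<w$ and $H(w,\Psi')=1/(2\Psi')=\Psi$.

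Both $\varphi_*$ and $b_*$ vanish on $[w_*,\infty)$. On $(0,w_*)$, equation \eqref{eq:psi0} and its derivative yield $\frac12w^2\Psi'-\Psi=-wb_*$ and $\Psi'+\frac12w^2\Psi''=b_*$. Hence
\[
 \varphi_*+\tfrac12w^2\varphi_*'=2(w-\kappa)b_*-wb_*=(w-2\kappa)b_* .
\]
Letting $w\uparrow w_*$ shows that $\varphi_*'(w_*-)=0$.
\end{proof}

The coefficient of the loss is expressed through the solution of the uncapped problem.

\begin{Prop}[The uncapped problem]\label{prop:uncapped}
As $L\to\infty$, the functions $\V^L$ converge to $\V^\infty$ locally in $C^{1,2}([0,T)\times(0,\infty)^2)$. For each initial point the uncapped problem has a unique optimal wealth process $A^*$. It satisfies $A_T^*>0$ almost surely and $A^*>0$ almost everywhere on $[t,T]\times\Omega$.
\end{Prop}

We may therefore define
\begin{equation}\label{eq:Gamma}
 \Gamma(t,x,y):=y\V^\infty_x(t,x,y)-\E^\PP\bigl[c_TU'(A_T^*)\bigr]
 +\E^\PP\!\int_t^T\!\bigl(m\,c_s\V^\infty_x+\nu^2c_s^2\V^\infty_{xy}\bigr)(s,A^*_s,c_s)\ud s .
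\end{equation}

\begin{Teo}[Cost of the cap]\label{thm:cost}
Let $t\in[0,T)$ and $x,y>0$. The expectations in \eqref{eq:Gamma} are finite, and
\[
 \lim_{L\to\infty}(\sigma L)^2\bigl(\V^\infty-\V^L\bigr)(t,x,y)=\kappa\,\Gamma(t,x,y).
\]
If all dates in $[t,T]$ are critical, then $\V^L(t,x,y)=\V^\infty(t,x,y)$ for every $L$. Otherwise $\Gamma(t,x,y)>0$.
\end{Teo}

Since $\V^L$ increases with $L$, and $\|\pi\|_\infty$ differs from $\|\pi-\pi_M\|_\infty$ by at most $|\pi_M|$, the same limit holds for the interval $[-L,L]$. Inverting it gives the following bound.

\begin{Cor}[Leverage of nearly optimal strategies]
Suppose that some date in $[t,T]$ is not critical. Let $L(\varepsilon)$ be the infimum of $\|\pi\|_\infty$ over all bounded strategies with expected utility at least $\V^\infty(t,x,y)-\varepsilon$. Then
\[
 \lim_{\varepsilon\downarrow0}\sqrt\varepsilon\,L(\varepsilon)=\sigma^{-1}\sqrt{\kappa\,\Gamma(t,x,y)}>0 .
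\]
\end{Cor}

\begin{Teo}[Optimal strategy near zero wealth]\label{thm:strategy}
Let $t\in[0,T)$ be noncritical, let $y>0$, and put $x=wy/(\sigma L)^2$. As $L\to\infty$,
\[
 \sgn(\eta(t))\,\frac{\hat\pi^L(t,x,y)-\pi_M}{L}=O(L^{-1/2})+
 \begin{cases}1,&w\le w_*,\\ 2\sqrt{w-\kappa}\,/\,w,&w\ge w_*,\end{cases}
\]
uniformly for $w$ in compact subsets of $(0,\infty)$. For each $\varepsilon>0$ and all sufficiently large $L$, the cap is attained if $\varepsilon\le w\le w_*-\varepsilon$, and it is not attained if $w\ge w_*+\varepsilon$.
\end{Teo}

\begin{Rem}
The results have a heuristic reading, which the proofs do not use. Beyond $w_*$ the investor follows a square root rule that would vanish at the wealth level $\kappa c_s/(\sigma L)^2$. She acts as if she had to keep this amount in reserve, and $\Gamma$ is the marginal cost of a reserve proportional to $c_s$.
\end{Rem}

\subsection{Change of num\'eraire and a priori estimates}

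We measure wealth in units of the Merton portfolio, a standard device in sensitivity analysis; see \cite{KS}. Fix an initial date $t$, and put $\tau:=T-t$ and $k:=r+\theta^2/(2R)$. Let
\[
 \ud N_s=N_s\bigl((r+\theta^2/R)\ud s+(\theta/R)\ud W_s^1\bigr),\qquad N_t=1 .
\]
Then $e^{-\gamma k(s-t)}N_s^\gamma$ is the density process of a measure $\Q$. Under $\Q$, the processes given by $\ud B^1=\ud W^1-(\gamma\theta/R)\ud s$ and $B^2=W^2$ are independent Brownian motions. From now on $\E$ and $\|\cdot\|_q$ refer to $\Q$. With
\[
 X:=A/N,\qquad I:=c/N,\qquad p:=\sigma(\pi-\pi_M),\qquad \ell:=\sigma L,
\]
It\^o's formula gives
\begin{equation}\label{eq:state}
 \ud X=I\ud s+pX\ud B^1,\qquad \ud I=I\,(m\ud s-\delta\ud B^1+\nu\ud B^2).
\end{equation}
If $\mathcal E$ denotes the stochastic exponential of $\int_t^\cdot p\ud B^1$, then
\begin{equation}\label{eq:explicit}
 X_T=x\,\mathcal E_T+\int_t^T\frac{\mathcal E_T}{\mathcal E_s}\,I_s\ud s,
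\end{equation}
and likewise at earlier dates. In the uncapped problem, $pX$ is replaced by an arbitrary integrand that keeps $X\ge0$. For any $F$ that is homogeneous of degree $\gamma$ we have
\begin{equation}\label{eq:transfer}
 \E^\PP[F(A_s,c_s)]=e^{\gamma k(s-t)}\E[F(X_s,I_s)] .
\end{equation}
In particular $v:=e^{-\gamma k\tau}\V^L=\sup_{|p|\le\ell}\E[U(X_T)]$. By Theorem \ref{thm:known} and Euler's identity,
\begin{equation}\label{eq:hjbv}
 v_t+yv_x+myv_y+\tfrac12(\delta^2+\nu^2)y^2v_{yy}+\max_{|p|\le\ell}\bigl\{\tfrac12p^2x^2v_{xx}-p\delta xyv_{xy}\bigr\}=0 ,
\end{equation}
with maximizer $\hat p=\sigma(\hat\pi^L-\pi_M)$. Write $v=y^\gamma u(t,z)$ with $z=x/y$, and let $\beta:=\gamma m-\frac12R\gamma(\delta^2+\nu^2)$. Then
\begin{equation}\label{eq:hjbu}
 u_t+\beta u+\bigl(1+(R\nu^2-m)z\bigr)u_z+\max_{|p|\le\ell}\Bigl\{\eta(p+\delta)zu_z+\tfrac12\bigl((p+\delta)^2+\nu^2\bigr)z^2u_{zz}\Bigr\}=0 .
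\end{equation}
We set
\[
 f:=u_z,\qquad D:=-zu_{zz}/u_z,
\]
so that $xv_{xx}=-Dv_x$ and $yv_{xy}=-(R-D)v_x$.

The dependence on $\ell$ is shown only where needed. We assume $\ell\ge1$, and in this subsection $t\in[-T,T)$. Unless stated otherwise, the constants $C$ and those implicit in $O(\cdot)$ do not depend on $\ell$, $t$ or $z$.

Bounds on $D$ like the ones below are known in related models; see \cite{Koo,CM}.

\begin{Lem}[Risk aversion and regularity]\label{lem:D}
We have $f>0$ and $Rzf/(\gamma u)\le D\le R$. The limit $f_0(t):=f(t,0+)$ is finite, and $f$ is of class $C^{1,2}$.
\end{Lem}

\begin{proof}
Fix the optimal control for $(t,z,1)$ and vary the initial wealth in \eqref{eq:explicit}. The resulting expected utility is smooth and touches $u(t,\cdot)$ from below at $z$. Since $z\mathcal E_T\le X_T$,
\[
 f=\E[X_T^{-R}\mathcal E_T]>0,\qquad -zu_{zz}\le R\,\E[X_T^{-R-1}z\mathcal E_T^2]\le Rf .
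\]
For fixed $\ell$ and $t$, the integral in \eqref{eq:explicit} has negative moments of all orders, uniformly in the control. Hence $f_0(t)<\infty$.

The function $(\gamma v)^{1/\gamma}$ is positive, quasiconcave and homogeneous of degree one, and is therefore concave. Differentiating twice in $x$ gives $-u_{zz}\ge Rf^2/(\gamma u)>0$.

Because $\nu>0$, equation \eqref{eq:hjbu} is locally uniformly parabolic. By the Evans--Krylov theorem, $u_z$ and $u_{zz}$ are locally H\"older continuous. On $\{u_{zz}<0\}$ the maximizer is unique and locally Lipschitz in its arguments, so the nonlinearity has locally Lipschitz first derivatives. The difference quotients of $u$ in $z$ thus solve linear equations with locally uniformly H\"older data. The Schauder estimates give $f\in C^{1,2}$.
\end{proof}

Put $\ell_t:=\ell+|\delta(t)|$. As $0<D\le R$, the maximizer in \eqref{eq:hjbu} is given by
\[
 \alpha:=\hat p+\delta=\sgn(\eta)\min\{\ell_t,|\eta|/D\},\qquad |\hat p|=|\alpha|-|\delta| .
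\]
The Lagrange multiplier of the cap is
\[
 \zeta:=\eta-\alpha D=\sgn(\eta)\bigl(|\eta|-\ell_tD\bigr)^+ .
\]
It satisfies $|\zeta|\le|\eta|$, $\delta\zeta\ge0$ and $\hat p\,\zeta=\ell|\zeta|$. In particular $|\hat p|=\ell$ wherever $\zeta\ne0$.

Let $p$ and $X$ now denote the optimal control and wealth for the initial point $(t,z,1)$. Define
\[
 Z:=X/I,\qquad Y_s:=v_x(s,X_s,I_s)=I_s^{-R}f(s,Z_s),\qquad P:=YI,\qquad K:=\int_t^\cdot\ell|\zeta|Y\ud s .
\]
Inside integrals and differentials, $\zeta$, $\alpha$ and $D$ are evaluated at $(s,Z_s)$. By concavity, $v_x$ is continuous up to $T$, and $Y_T=X_T^{-R}$. Differentiating \eqref{eq:hjbv} in $x$ and applying It\^o's formula, we find
\begin{align}
 \ud Y&=-\ud K+Y\bigl(\zeta\ud B^1-\nu(R-D)\ud B^2\bigr),\label{eq:Y}\\
 \ud P&=-I\ud K+P\bigl((m-\delta\zeta-\nu^2(R-D))\ud s+(\zeta-\delta)\ud B^1+\nu(1-R+D)\ud B^2\bigr).\label{eq:P}
\end{align}
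All coefficients inside the large parentheses are bounded independently of $\ell$. The two central quantities of the paper are
\[
 \Gamma_\ell:=\E\int_t^TI\ud K,\qquad \Theta_\ell:=\E\int_t^TX\ud K=\E\int_t^TZI\ud K .
\]

\begin{Lem}[A priori estimates]\label{lem:apriori}
Let $q\ge1$, and evaluate $f$, $u$ and $\hat p$ at $(t,z)$. Then
\begin{gather}
 \bigl\|\sup_sY_s\bigr\|_q+\bigl\|\sup_sP_s\bigr\|_q+\|K_T\|_q+\Gamma_\ell\le C_qf,\label{eq:momY}\\
 z|\hat p|\le C|\eta(t)|\tau,\qquad \bigl\|\sup_sX_s\bigr\|_q\le C_q(z+\tau),\label{eq:momX}\\
 U(z)\le u\le U(z+C\tau),\qquad (z+C\tau)^{-R}\le f\le\gamma u/z .\label{eq:fbounds}
\end{gather}
Moreover, let $\ud X'=I'\ud s+p'X'\ud B^1$ with $X'_t=z'$, where $p'$ is bounded and $\sup_s|I'_s|$ has all moments. Then
\begin{equation}\label{eq:budget}
 \E[Y_TX_T']=fz'+\E\int_t^TYI'\ud s+\E\int_t^TYX'\zeta\,(p'-p)\ud s .
\end{equation}
The last term is nonpositive if $X'\ge0$ and $|p'|\le\ell$.
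\end{Lem}

\begin{proof}
By \eqref{eq:Y}, $Y/f$ is dominated by a stochastic exponential with bounded integrand. This bounds $Y$, then $K_T$ by \eqref{eq:Y} again, and then $P$ and $\Gamma_\ell$ by H\"older's inequality. Identity \eqref{eq:budget} is the product rule, and the sign of its last term follows from $p\zeta=\ell|\zeta|$.

Taking $X'=X$ gives $\gamma u=fz+\E\int_t^TP\ud s$. Hence $fz\le\gamma u\le f(z+C\tau)$, and Lemma \ref{lem:D} yields $R/D\le1+C\tau/z$. Since $|\hat p|\le|\delta|(R/D-1)$, the first bound in \eqref{eq:momX} follows. It implies $|pX|\le C\tau I$, and thus the second.

The control $p=0$ gives $u\ge U(z)$. The remaining bounds follow from Jensen's inequality, using $\E[X_T]\le z+C\tau$ and $f\ge\E[Y_T]=\E[X_T^{-R}]$.
\end{proof}

\section{The Hamilton--Jacobi--Bellman equation near zero wealth}\label{sec:hjb}

From here on $t\in[0,T)$, and we often omit it from the arguments. Define
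\[
 \Delta(z):=1-\frac{f(t,z)}{f_0(t)}\in(0,1),\qquad
 z_\ell:=\sup\{z:\zeta(s,z)\ne0\text{ for some }s\in[0,T)\},
\]
with $\sup\emptyset=0$. Lemma \ref{lem:apriori} gives
\begin{equation}\label{eq:crude}
 z_\ell\le C/\ell,\qquad 0\le\Theta_\ell\le z_\ell\Gamma_\ell\le Cz_\ell f .
\end{equation}

\subsection{Sensitivity with respect to the cap and to time}

We start with a first order expansion for fixed $\ell$, $t$ and $z$. Suppose that $\tilde X^h$ starts at $z$ and is generated by the control $\lambda_hp$ and a positive income stream $I^h$. Suppose also that $\lambda_h=1+O(h)$ and $\sup_s|I_s^h-I_s|=O(h)$ in every $L^q$. Standard estimates for linear equations give $\sup_s|\tilde X^h_s-X_s|=O(h)$ in every $L^q$, and the negative moments of $\tilde X^h_T$ stay bounded. Taylor's formula and \eqref{eq:budget} then give
\begin{equation}\label{eq:variation}
 \E[U(\tilde X^h_T)]=u+\E\int_t^TY(I^h-I)\ud s+(\lambda_h-1)\Theta_\ell+O(h^2).
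\end{equation}
In this formula the remainder may depend on $(\ell,t,z)$, but it is locally uniform in $\ell$.

\begin{Lem}[Derivative in the cap]\label{lem:cap}
The map $\ell\mapsto u^\ell(t,z)$ is locally Lipschitz, and $\ell\,\partial_\ell u^\ell=\Theta_\ell$ for almost every $\ell$.
\end{Lem}

\begin{proof}
With $I^h=I$ and $\lambda_h=1+h$, formula \eqref{eq:variation} shows that $u^{(1+h)\ell}\ge u^\ell+h\Theta_\ell+O(h^2)$ for $h$ of either sign. Since $u^\ell$ increases with $\ell$ and $\Theta_\ell$ is bounded, both claims follow.
\end{proof}

The next estimate is the key to the paper. Its constant does not depend on the cap.

\begin{Prop}[Oscillation of the time derivative]\label{prop:ut}
For $0<z'<z\le\tau$,
\[
 |u_t(t,z)-u_t(t,z')|\le Cf_0\Bigl(\sqrt{z\Delta(z)/\tau}+z_\ell/\tau\Bigr).
\]
\end{Prop}

\begin{proof}
Step 1: A formula for $u_t$. For $|h|\le\frac12$, the map $\phi_h(s):=T-(1+h)(T-s)$ sends $[t,T]$ onto $[t-h\tau,T]$. Define an income stream on $[t,T]$ by $I^h_t=1+h$ and
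\[
 \ud I^h=I^h\Bigl((1+h)\,m\circ\phi_h\ud s+\sqrt{1+h}\,\bigl(-\delta\circ\phi_h\ud B^1+\nu\circ\phi_h\ud B^2\bigr)\Bigr).
\]
By Brownian scaling in \eqref{eq:state}, $u(t-h\tau,z)$ is the value of the problem on $[t,T]$ with income $I^h$ and cap $\sqrt{1+h}\,\ell$.

Since the coefficients are of class $C^2$, we can write $\log(I^h/I)=h\Lambda+h^2\Lambda^h$. Each of $\Lambda$ and $\Lambda^h$ is a deterministic function plus Wiener integrals, with the function and the integrands bounded uniformly in $h$ and $t$. Hence $\Xi_h:=\sup_s(|\Lambda_s|+|\Lambda^h_s|)$ satisfies $\|e^{\Xi_h}\|_q\le C_q$, and
\begin{equation}\label{eq:Ih}
 |\log(I^h/I)|\le|h|\,\Xi_h,\qquad |I^h-I-h\Lambda I|\le h^2e^{2\Xi_h}I .
\end{equation}
Put $\Phi(z):=\E\int_t^TP\Lambda\ud s$. By \eqref{eq:momY},
\begin{equation}\label{eq:Phi}
 \Bigl|\E\int_t^TY(I^h-I)\ud s-h\Phi(z)\Bigr|\le Ch^2\tau f(z).
\end{equation}
Apply \eqref{eq:variation} with $\lambda_h=\sqrt{1+h}$. Its left side is at most $u(t-h\tau,z)$, with equality at $h=0$. Comparing derivatives at $h=0$ gives
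\begin{equation}\label{eq:ut}
 -\tau u_t(t,z)=\Phi(z)+\tfrac12\Theta_\ell .
\end{equation}

Step 2: Semiconvexity in the income stream. Let $X^h$ be generated by $I^h$ and the unchanged control $p$, and let $\dot X_T:=\int_t^T(\mathcal E_T/\mathcal E_s)\Lambda_sI_s\ud s$. The weights in \eqref{eq:explicit} are positive, so \eqref{eq:Ih} implies
\[
 |\log(X_T^h/X_T)|\le|h|\,\Xi_h,\qquad |X_T^h-X_T-h\dot X_T|\le h^2e^{2\Xi_h}X_T .
\]
These bounds do not involve $\ell$. By Taylor's formula,
\[
 |U(X_T^h)-U(X_T)-hY_T\dot X_T|\le Ch^2e^{C\Xi_h}\,Y_TX_T .
\]
We have $\E[Y_T\dot X_T]=\Phi(z)$ by \eqref{eq:budget}. Using \eqref{eq:momY} and \eqref{eq:momX}, we obtain
\begin{equation}\label{eq:semiconvex}
 \E[U(X_T^h)]\ge u(z)+h\Phi(z)-Ch^2\tau f_0\qquad\text{for }z\le\tau .
\end{equation}

Step 3: Concavity. Let $X'$ be the process $X^h$ of Step 2 for the initial wealth $z'$, and let $X$ and $Y$ belong to $z$. We have $U(X_T')\le U(X_T)+Y_T(X_T'-X_T)$. By \eqref{eq:budget} and \eqref{eq:Phi},
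\[
 \E[U(X_T')]\le u(z)+f(z)(z'-z)+h\Phi(z)+Ch^2\tau f_0 .
\]
Combine this with \eqref{eq:semiconvex} at $z'$. As $u(z)-u(z')-f(z)(z-z')\le zf_0\Delta(z)$, we get
\[
 h\bigl(\Phi(z')-\Phi(z)\bigr)\le f_0\bigl(z\Delta(z)+C\tau h^2\bigr).
\]
The choices $h=\pm\frac12\sqrt{z\Delta(z)/\tau}$ are allowed, and they give $|\Phi(z')-\Phi(z)|\le Cf_0\sqrt{\tau z\Delta(z)}$. The claim now follows from \eqref{eq:ut} and \eqref{eq:crude}.
\end{proof}

\subsection{The boundary layer}

Define
\[
 g:=z\max_{0\le\alpha'\le\ell_t}\bigl\{|\eta|\alpha'-\tfrac12\alpha'^2D\bigr\}.
\]
Then $0\le g\le|\eta|\ell_tz$ and $g\le z\eta^2/(2D)$. Equation \eqref{eq:hjbu} reads
\begin{equation}\label{eq:hjbg}
 -u_t=\beta u+f\bigl(1+g+O(z)\bigr).
\end{equation}
At noncritical dates, $g$ determines the strategy and the multiplier through
\begin{equation}\label{eq:fromg}
 z|\alpha|=\min\Bigl\{\ell_tz,\frac{2g}{|\eta|}\Bigr\},\qquad |\zeta|=\Bigl(\frac{2g}{\ell_tz}-|\eta|\Bigr)^+ .
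\end{equation}

\begin{Lem}[An approximate ordinary differential equation]\label{lem:ode}
For $0<z\le\tau$,
\begin{equation}\label{eq:ode}
 |(1-\Delta)g-\Delta|\le C\Bigl(\sqrt{z\Delta/\tau}+(z+z_\ell)/\tau\Bigr).
\end{equation}
There is a constant $C_1$ such that, with $\omega(z):=C_1(z+z_\ell)/\tau$ and for $0<z\le\tau$,
\begin{gather}
 \Delta\le2|\eta|\sqrt z+4\omega,\label{eq:Delta}\\
 z|\hat p|\le12\sqrt z+28\,\omega/|\eta|\qquad\text{if }\eta\ne0\text{ and }\Delta(z)\le\tfrac12 .\label{eq:prough}
\end{gather}
\end{Lem}

\begin{proof}
Subtract \eqref{eq:hjbg} at $z'$ from \eqref{eq:hjbg} at $z$. Use Proposition \ref{prop:ut} and $|u(z)-u(z')|\le f_0z$, and let $z'\downarrow0$. Since $f(z')(1+g(z'))\to f_0$, this gives \eqref{eq:ode}. By Young's inequality we can choose $C_1$ such that
\begin{equation}\label{eq:young}
 \tfrac12\Delta-\omega\le(1-\Delta)g\le\tfrac32\Delta+\omega .
\end{equation}
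From $\Delta'=(1-\Delta)D/z$ we get $(1-\Delta)g\Delta'\le\eta^2/2$. At any point of $(0,z]$ where $\Delta\ge4\omega(z)$, we have $(1-\Delta)g\ge\Delta/4$, and hence $(\Delta^2)'\le4\eta^2$. As $\Delta(0+)=0$, it follows that $\Delta(z)^2\le16\omega(z)^2+4\eta^2z$. This proves \eqref{eq:Delta}.

If $\Delta\le\frac12$, then \eqref{eq:young} and \eqref{eq:Delta} give $g\le6|\eta|\sqrt z+14\omega$. Now \eqref{eq:prough} follows from $z|\hat p|\le z|\alpha|\le2g/|\eta|$.
\end{proof}

The large parameter in the layer is
\[
 n=n(t):=\ell\,|\eta(t)|\,(T-t).
\]
It is small near critical dates and near $T$. Note that $1/\ell\le C/n$, so a large $n$ forces a large $\ell$.

\begin{Prop}[Width of the layer]\label{prop:width}
There is a constant $M\ge6$ such that $z_\ell\le M/\ell^2$. Moreover, $z\hat p^2\le C$, and $\limsup_{\ell\to\infty}f_0(t)<\infty$ for each $t<T$.
\end{Prop}

\begin{proof}
Suppose that $\zeta(t,z)\ne0$, so that $|\hat p|=\ell$ and $z\le z_\ell$. Let $n_0$ be a large constant. If $n\le n_0$, then \eqref{eq:momX} gives $\ell^2z\le Cn_0$.

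Let $n>n_0$. By \eqref{eq:momX} and \eqref{eq:crude}, we have $z\le C\tau/\ell$ and $\omega\le2C_1z_\ell/\tau\le C/n$. For $n_0$ large this gives $z\le\tau$ and, by \eqref{eq:Delta}, $\Delta\le\frac12$. Multiplying \eqref{eq:prough} by $\ell$ yields
\[
 \ell^2z\le12\,\ell\sqrt z+56C_1\ell^2z_\ell/n_0,\qquad\text{and so}\qquad \ell^2z\le144+112C_1\ell^2z_\ell/n_0 .
\]
Choose $n_0\ge224C_1$ and take the supremum over $(t,z)$. We get $\ell^2z_\ell\le\max\{Cn_0,\,144+\frac12\ell^2z_\ell\}$. As $z_\ell$ is finite, the first claim follows.

For the second claim, fix a small constant $\varepsilon_0>0$. The claim is clear if $z\le\ell^{-2}$, and it follows from \eqref{eq:momX} if $\sqrt z\ge\varepsilon_0|\eta|\tau$. In the remaining case $z_\ell\le Mz$, so $\omega\le Cz/\tau\le C\varepsilon_0|\eta|\sqrt z$. For small $\varepsilon_0$ we also have $z\le\tau$ and $\Delta\le\frac12$. Then \eqref{eq:prough} gives $z|\hat p|\le C\sqrt z$.

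Finally, fix $t$. By \eqref{eq:Delta} there is $z_0>0$ with $\Delta(z_0)\le\frac12$ for all large $\ell$. Then $f_0\le2f(z_0)$, which is bounded by \eqref{eq:fbounds}.
\end{proof}

At noncritical dates we use the rescaled quantities
\[
 w:=\ell^2z,\qquad a:=\ell z|\alpha|\le Cw,\qquad b:=|\zeta|/|\eta|\in[0,1].
\]

\begin{Prop}[Convergence to the profile]\label{prop:layer}
Fix $w_1>0$. For $\eta(t)\ne0$ and $0<w\le w_1$, with constants depending on $w_1$,
\begin{gather}
 \ell g/|\eta|=\Psi(w)+O(n^{-1/2}),\label{eq:gprofile}\\
 a=a_*(w)+O(n^{-1/2}),\qquad b=\Bigl(\frac{2\Psi(w)+O(n^{-1/2})}{w}-1\Bigr)^+ .\label{eq:abprofile}
\end{gather}
\end{Prop}

\begin{proof}
We have $\ell_t/\ell=1+O(1/\ell)=1+O(n^{-1/2})$. Hence \eqref{eq:abprofile} follows from \eqref{eq:gprofile} and \eqref{eq:fromg}. Since $\Psi$ is Lipschitz and $w_1$ is arbitrary, it suffices to prove \eqref{eq:gprofile} with $\ell_t$ in place of $\ell$ and with $w=\ell_t^2z$. Both sides are bounded, so we may assume that $n$ is large. Then $z\le\tau$.

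By Proposition \ref{prop:width}, $\omega\le C/(\ell^2\tau)=C|\eta|/(\ell n)$. Thus \eqref{eq:Delta} gives $\Delta\le C|\eta|/\ell\le\frac12$. The right side of \eqref{eq:ode} and $\Delta^2$ are both $O(|\eta|\ell^{-1}n^{-1/2})$, and therefore
\[
 g=-\log(1-\Delta)+O\bigl(|\eta|\ell^{-1}n^{-1/2}\bigr).
\]
Put $\psi(w):=-(\ell_t/|\eta|)\log(1-\Delta(w/\ell_t^2))$. Then $\psi(0+)=0$ and $\psi'=D/(|\eta|\ell_tz)$. The definition of $g$ now gives
\begin{equation}\label{eq:psi}
 \ell_tg/|\eta|=H(w,\psi')=\psi+O(n^{-1/2})\qquad\text{on }(0,w_1].
\end{equation}
Suppose that $\psi-\Psi$ has a positive maximum over $[0,w_1]$. At the maximum point $\psi'\ge\Psi'$, also if this point is $w_1$. Since $H(w,\cdot)$ is nonincreasing, we have there
\[
 \psi\le H(w,\Psi')+Cn^{-1/2}=\Psi+Cn^{-1/2}.
\]
A negative minimum is treated in the same way. So $\psi=\Psi+O(n^{-1/2})$, and \eqref{eq:psi} completes the proof.
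\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strategy}]
For a fixed noncritical date, $n$ is proportional to $L$. We have $(\hat\pi^L-\pi_M)/L=\hat p/\ell=\sgn(\eta)a/w+O(1/\ell)$, so the expansion follows from \eqref{eq:abprofile}. By \eqref{eq:fromg}, the cap is attained exactly when $2\ell g/|\eta|\ge w\ell_t/\ell$. For bounded $w$ the last assertion thus follows from \eqref{eq:gprofile} and the sign of $2\Psi(w)-w$. For large $w$ it follows from $\hat p^2/\ell^2\le C/w$.
\end{proof}

\section{The optimal wealth and the asymptotic cost}\label{sec:cost}

By homogeneity it suffices to consider initial points $(t,z,1)$. We fix one, and constants may now depend on it.

\subsection{Convergence to the uncapped problem}

Proposition \ref{prop:width} gives $p^2X\le CI$. By It\^o's formula,
\[
 \E[X_T\log X_T]-z\log z=\E\int_t^T\bigl(I(1+\log X)+\tfrac12p^2X\bigr)\ud s .
\]
The left side is bounded below. Together with \eqref{eq:momX}, this yields
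\begin{equation}\label{eq:log}
 \E\int_t^TI\,(\log X)^-\ud s\le C .
\end{equation}
The process $I$ is positive and does not depend on $\ell$. Hence the $\ud s\otimes\Q$-measure of $\{\ell^2Z\le M\}$ tends to zero as $\ell\to\infty$. As $P$ is bounded in $L^2$,
\begin{equation}\label{eq:smalltime}
 \lim_{\ell\to\infty}\E\int_t^TP\,\mathbf 1_{\{\ell^2Z\le M\}}\ud s=0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:uncapped}]
Step 1: The value functions. By \eqref{eq:fbounds}, $u^\ell$ increases to a locally bounded function $u^\infty$. On a compact subset of $(-T,T)\times(0,\infty)$, the bound \eqref{eq:momX} gives $|\hat p|\le\ell_0$ for some $\ell_0$ independent of $\ell$. There, every $u^\ell$ with $\ell\ge\ell_0$ solves \eqref{eq:hjbu} with the cap $\ell_0$. By the Evans--Krylov theorem, $u^\ell\to u^\infty$ locally in $C^{1,2}$.

Step 2: The wealth processes. For $\ell\le\ell'$, the average of $X^\ell$ and $X^{\ell'}$ is attainable under the cap $\ell'$. Hence
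\[
 \E\Bigl[U\Bigl(\frac{X_T^\ell+X_T^{\ell'}}2\Bigr)-\frac{U(X_T^\ell)+U(X_T^{\ell'})}2\Bigr]\le\frac{u^{\ell'}-u^\ell}2 .
\]
By strict concavity and \eqref{eq:momX}, the family $X_T^\ell$ is Cauchy in probability, and then in $L^2$. The differences $X^\ell-X^{\ell'}$ are martingales. So $p^\ell X^\ell$ converges in $L^2(\ud s\otimes\Q)$, and $\sup_s|X_s^\ell-X_s^\infty|\to0$ in $L^2$ for a nonnegative wealth process $X^\infty$.

By \eqref{eq:log} and Fatou's lemma, $X^\infty>0$ almost everywhere. By Lemma \ref{lem:apriori}, all positive and negative moments of $X_T^\ell$ are bounded. Thus $X_T^\infty>0$ and $\E[U(X_T^\infty)]=u^\infty(t,z)$.

Step 3: Optimality and uniqueness. Let $X'=z+\int I\ud s+\int\xi\ud B^1$ be nonnegative, and let $\varepsilon>0$. Start with wealth $z+\varepsilon$ and use the control $\xi/(X'+\varepsilon)$ truncated to $[-\ell,\ell]$. By \eqref{eq:explicit}, the resulting wealth converges to $X'+\varepsilon$ uniformly in probability. Modify the control by switching to $0$ for good if wealth falls to $\varepsilon/2$. The probability of a switch tends to zero, and terminal wealth is at least $\varepsilon/2$. Fatou's lemma gives $u^\infty(t,z+\varepsilon)\ge\E[U(X_T')]$. Letting $\varepsilon\downarrow0$, we see that $X^\infty$ is optimal and that $\V^\infty=\lim_L\V^L$.

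If $X'$ is also optimal, then $X_T'=X_T^\infty$ by strict concavity. The local martingale $X'-\int I\ud s$ has an integrable lower bound, and its initial and terminal expectations agree. It is therefore a martingale, and $X'=X^\infty$. We set $A^*:=NX^\infty$.
\end{proof}

\begin{Lem}[Limit of the multipliers]\label{lem:Gamma}
The expectations in \eqref{eq:Gamma} are finite, and $\Gamma_\ell\to\Gamma_\infty:=e^{-\gamma k\tau}\Gamma(t,z,1)$. If some date in $[t,T]$ is not critical, then $\Gamma_\infty>0$.
\end{Lem}

\begin{proof}
Step 1: Convergence. Taking expectations in \eqref{eq:P} gives
\[
 \Gamma_\ell=f-\E[I_TX_T^{-R}]+\E\int_t^T\bigl(mIv_x+\nu^2I^2v_{xy}\bigr)(s,X_s,I_s)\ud s-\E\int_t^T\delta\zeta P\ud s .
\]
The last term tends to zero by \eqref{eq:smalltime} and Proposition \ref{prop:width}. The other integrands are bounded in $L^2$, because $Iv_x=P$ and $|I^2v_{xy}|\le RP$. They converge in measure by the preceding proof. The limit is \eqref{eq:Gamma} rewritten by means of \eqref{eq:transfer}.

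Step 2: Positivity. Choose $s_1\in(t,T)$ with $d:=\int_t^{s_1}\delta^2\ud s>0$. For $j>0$ let $\ud G=-j\delta G\ud B^1$ with $G_t=1$. By \eqref{eq:Y},
\[
 f=\E[G_{s_1}Y_{s_1}]+\E\int_t^{s_1}\bigl(1+j|\delta|/\ell\bigr)G\ud K .
\]
Proposition \ref{prop:width} gives $Y_{s_1}\le f_0(s_1)I_{s_1}^{-R}\le CI_{s_1}^{-R}$ for large $\ell$. A Gaussian computation shows that
\[
 \E[G_{s_1}I_{s_1}^{-R}]=e^{-jRd}\,\E[I_{s_1}^{-R}] .
\]
By \eqref{eq:fbounds}, $f$ is bounded away from zero. We can thus fix $j$ such that $\liminf_\ell\E\int_t^TG\ud K>0$. Finally, the Cauchy--Schwarz inequality and \eqref{eq:momY} give
\[
 \Bigl(\E\int_t^TG\ud K\Bigr)^2\le\Gamma_\ell\,\E\Bigl[K_T\sup_s\frac{G_s^2}{I_s}\Bigr]\le C\,\Gamma_\ell .\qedhere
\]
\end{proof}

\subsection{Averaging over the boundary layer}

The quotient $\ell^2\Theta_\ell/\Gamma_\ell$ is the mean of $\ell^2Z$ with respect to the weight $I\ud K$. We now identify its limit.

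\begin{Prop}[Averaging]\label{prop:average}
As $\ell\to\infty$, we have $\ell^2\Theta_\ell-2\kappa\Gamma_\ell\to0$.
\end{Prop}

\begin{proof}
Regard $w$, $a$, $b$ and $n$ as processes, evaluated at $(s,Z_s)$. Let $\MM_\ell$ be the measure on $[t,T]\times\Omega$ with density $\ell|\eta|P\,\mathbf 1_{\{w\le M\}}$ with respect to $\ud s\otimes\Q$. Since $\zeta=0$ for $w>M$,
\begin{equation}\label{eq:target}
 \Gamma_\ell=\int b\ud\MM_\ell,\qquad \ell^2\Theta_\ell-2\kappa\Gamma_\ell=\int(w-2\kappa)\,b\ud\MM_\ell .
\end{equation}

Step 1: Asymptotic stationarity. We claim that for every $\varphi\in C^1([0,\infty))$ vanishing on $[M,\infty)$,
\begin{equation}\label{eq:stationary}
 \int\bigl(\varphi(w)+\tfrac12a^2\varphi'(w)\bigr)\ud\MM_\ell\to0 .
\end{equation}
By \eqref{eq:state},
\[
 \ud Z=\bigl(1+(\nu^2-m+\alpha\delta)Z\bigr)\ud s+Z(\alpha\ud B^1-\nu\ud B^2).
\]
Put $\chi(w):=-\int_w^\infty\varphi$. We use \eqref{eq:P}, the bound $|\alpha|\le C\ell$, and the Lipschitz continuity of $|\eta|$. They show that the drift of $|\eta|P\chi(w)$ equals
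\[
 \ell^2|\eta|P\bigl(\varphi(w)+\tfrac12a^2\varphi'(w)\bigr)+O(\ell)\,P\,\mathbf 1_{\{w\le M\}} .
\]
The stochastic integrals are martingales, and the values at $t$ and $T$ have bounded expectations. Dividing by $\ell$ and using \eqref{eq:smalltime} proves \eqref{eq:stationary}.

Step 2: Critical and late dates are negligible. We claim that
\begin{equation}\label{eq:bad}
 \MM_\ell(n\le n_0)\to0\qquad\text{for every }n_0>0 .
\end{equation}
For $\varepsilon>0$, the part of this set with $s\le T-\varepsilon$ has $\ell|\eta|\le n_0/\varepsilon$. Its mass tends to zero by \eqref{eq:smalltime}. For the other part, note that on $\{w\le M\}$ the lower bound for $f$ in \eqref{eq:fbounds} gives $1\le C(\ell^{-2}+T-s)Y_s^{1/R}I_s$. Hence
\[
 \E\bigl[P_s\mathbf 1_{\{w_s\le M\}}\bigr]\le C(\ell^{-2}+T-s).
\]
If $n(s)\le n_0$, then $\ell|\eta(s)|(\ell^{-2}+T-s)\le C+n_0$. So the part with $s>T-\varepsilon$ has mass at most $C(1+n_0)\varepsilon$, and \eqref{eq:bad} follows.

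Step 3: Bounds on the mass. Choose $\varphi\in C^1([0,\infty))$ equal to $1$ on $[0,1]$ and to $-((6-w)^+)^9$ on $[2,\infty)$. Let $n_0$ be large. On $\{n>n_0\}$, Proposition \ref{prop:layer} shows that $b\ge b_*(2)/2>0$ for $1\le w\le2$, and that $a\ge1$ for $2\le w\le6$. In the latter range,
\[
 \varphi+\tfrac12a^2\varphi'\ge(6-w)^8\bigl(\tfrac92-(6-w)\bigr)\ge\tfrac12(6-w)^8 .
\]
Consequently, $\MM_\ell$-almost everywhere,
\[
 \varphi+\tfrac12a^2\varphi'\ge\mathbf 1_{\{w\le4\}}-Cb-C\,\mathbf 1_{\{n\le n_0\}} .
\]
Since $\Gamma_\ell$ is bounded, \eqref{eq:target}--\eqref{eq:bad} give
\begin{equation}\label{eq:mass}
 \limsup_{\ell\to\infty}\MM_\ell(w\le4)\le C .
\end{equation}
Next let $0<\varepsilon\le1$ and take $\varphi(w)=((1-w/(2\varepsilon))^+)^2$. From $a\le Cw$ we get $\varphi+\frac12a^2\varphi'\ge\frac14\mathbf 1_{\{w\le\varepsilon\}}-C\varepsilon\mathbf 1_{\{w\le4\}}$. Therefore
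\begin{equation}\label{eq:noatom}
 \limsup_{\ell\to\infty}\MM_\ell(w\le\varepsilon)\le C\varepsilon .
\end{equation}

Step 4: The corrector. Since $w_*<4$, Proposition \ref{prop:layer} shows that $b=b_*(w)=0$ on $\{4\le w\le M,\ n>n_0\}$ when $n_0$ is large. The same proposition then gives
\begin{align*}
 \int|b-b_*(w)|\ud\MM_\ell&\le\MM_\ell(n\le n_0)+\MM_\ell(w\le\varepsilon)+C\varepsilon^{-1}n_0^{-1/2}\,\MM_\ell(w\le4),\\
 \int|a^2-a_*(w)^2|\,|\varphi_*'(w)|\ud\MM_\ell&\le C\,\MM_\ell(n\le n_0)+Cn_0^{-1/2}\,\MM_\ell(w\le4).
\end{align*}
Let $\ell\to\infty$, then $n_0\to\infty$, and then $\varepsilon\downarrow0$. By \eqref{eq:bad}--\eqref{eq:noatom}, both left sides tend to zero as $\ell\to\infty$. Using \eqref{eq:corrector}, we conclude that
\[
 \int(w-2\kappa)\,b\ud\MM_\ell=\int\bigl(\varphi_*(w)+\tfrac12a^2\varphi_*'(w)\bigr)\ud\MM_\ell+o(1).
\]
The right side tends to zero by \eqref{eq:stationary}.
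\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Proposition \ref{prop:average} and Lemma \ref{lem:Gamma} give $\ell^2\Theta_\ell\to2\kappa\Gamma_\infty$. By Lemma \ref{lem:cap},
\[
 u^\infty-u^\ell=\int_\ell^\infty\frac{\Theta_\lambda}{\lambda}\ud\lambda
 =\int_\ell^\infty\frac{2\kappa\Gamma_\infty+o(1)}{\lambda^3}\ud\lambda=\frac{\kappa\Gamma_\infty+o(1)}{\ell^2}.
\]
Multiplying by $e^{\gamma k\tau}y^\gamma$ and using Proposition \ref{prop:uncapped} gives the stated limit. If all dates in $[t,T]$ are critical, then $\hat p=0$ there by \eqref{eq:momX}. The Merton strategy is then optimal under every cap, and $\V^L=\V^\infty$. Otherwise $\Gamma>0$ by Lemma \ref{lem:Gamma}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For power utility and $C^2$ endowment coefficients, we have determined the asymptotic cost of the compactness assumption in \cite{BCMS}. Unless the correlation is critical at all remaining dates, no bounded strategy attains the uncapped value, and the best strategy bounded by $L$ falls short by an amount of exact order $L^{-2}$. The constant $\kappa$ and the limiting strategy near zero wealth come from a single ordinary differential equation without parameters.

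These results concern a fixed horizon and a large cap. We have not obtained a rate for the remainder in Theorem \ref{thm:cost}. We also use one more derivative of the coefficients than \cite{BCMS}; it enters only in Proposition \ref{prop:ut}.

\end{document}
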